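# The number of strong-duality cuts in outer approximation for mixed-integer quadratic bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bilevel problems with integer linking variables and a convex-quadratic follower can be solved by outer approximation of the follower's strong-duality inequality. We ask how many cuts a given accuracy requires. We consider bounded problems without coupling constraints in which both players' Hessians in the follower's variables have the same kernel and the leader's objective has an unconstrained minimizer in these variables. Objective values are measured from the leader's ideal value. For this class, the worst-case number of cuts is an explicit function of the generalized eigenvalues of the two Hessians, up to an absolute factor in the accuracy. A single cut gives the approximation factor $(1+\kappa)^2/\kappa$, where $\kappa$ is the relative condition number, and improving this factor can take exponentially many cuts. Kelley's cuts attain the optimal worst-case rate for every spectrum. In contrast, cuts at the follower's responses alone can need exponentially many iterations to reach any fixed factor, even in rank one. For proportional Hessians of rank $r$, the multi-tree method with both kinds of cuts first guarantees a factor below $4$ after exactly $\tau_r+2$ iterations, where $\tau_r$ is the kissing number.

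**Keywords** Bilevel optimization · Outer approximation · Iteration complexity · Kantorovich inequality · Kissing number

**Mathematics Subject Classification** 90C11 · 90C20 · 90C26 · 52C17

## 1 Introduction

Bilevel models describe decisions that anticipate the optimal reaction of a second agent, as in pricing, market design, or interdiction [2]. If this agent solves a convex problem, its optimality can be expressed by strong duality. For linear followers and integer linking variables, this leads to mixed-integer linear constraints [21]. Kleinert, Grimm, and Schmidt [11] carried the approach over to convex-quadratic followers. One convex-quadratic inequality then remains, which they replace by tangent cuts in a multi-tree and in a single-tree algorithm.

We ask how many of these cuts are needed and where they should be placed. The problems under consideration read

$$
\begin{aligned}
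\min_{x,y}\quad & q_u(x,y)=\tfrac12x^\top H_ux+c_u^\top x+\tfrac12y^\top G_uy+d_u^\top y\\
\text{s.t.}\quad & Ax\ge a,\quad x_I\text{ integer},\\
& y\in\arg\min_{y'}\bigl\{q_l(y')=\tfrac12y'^\top G_ly'+d_l^\top y' : Cx_I+Dy'\ge b\bigr\},
\end{aligned}\tag{1}
$$

with symmetric positive semidefinite matrices $H_u,G_u,G_l$. We assume the following throughout.

(i) The set $P$ of all $(x,y)$ that satisfy the linear and integrality constraints of both levels is nonempty and bounded.

(ii) There are no coupling constraints, i.e., $y$ does not occur in the upper-level inequalities.

(iii) The matrices $G_u$ and $G_l$ have the same kernel and rank $r\ge1$, and $G_ut=-d_u$ has a solution $t$.

Property (iii) holds whenever $G_u$ and $G_l$ are positive definite. We call $t$ the leader's *ideal point*, since it is the response she would choose if $y$ were unrestricted. All objective values, and hence all approximation factors, are measured from the *ideal value* $q_0=\min\{q_u(x,t):(x,y)\in P\}$.

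Let $0<\mu_1\le\dots\le\mu_r$ be the generalized eigenvalues of $G_uv=\mu G_lv$ on the common range. We set

$$
\sigma_i=\sqrt{\mu_r/\mu_i},\qquad \kappa=\sigma_1^2,\qquad \rho(\kappa)=\frac{(1+\kappa)^2}{\kappa},\qquad \Pi(\varepsilon)=\prod_{i=1}^r\max\Bigl\{1,\frac{\sigma_i}{\varepsilon}\Bigr\},
$$

and call $\sigma_1\ge\dots\ge\sigma_r=1$ the *spectrum* of the instance.

The analysis in [11] follows the classical theory [3,4]. It assumes Abadie's constraint qualification and bounds the iterations in terms of the number of integer assignments. The experiments in [11] need far fewer iterations. The authors attribute this to an alignment of the two objectives and leave the influence of the matrices' spectra open. Later work on quadratic followers includes disjunctive cuts [5] and proximity-based approximation [18] for integer lower levels. We know of no earlier bound on the number of strong-duality cuts in terms of the spectrum.

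The closest general results concern Kelley's method [10]. Packing arguments bound its iterations in terms of a Lipschitz constant and the size of the feasible region [12], and spherical caps give exponential lower bounds [15, Sect. 3.3]. For mixed-integer problems, outer approximation can need exponentially many iterations [7] and can cycle without a constraint qualification [19]. The strong-duality inequality never has a Slater point. We also use packing and covering arguments, but the bilevel structure yields feasible points and bounds that involve neither the constraints nor a constraint qualification.

The results are as follows. Sect. 2 shows that a strong-duality cut is a distance constraint, and Sects. 3 and 4 derive upper and lower bounds from this fact.

- One cut at the ideal point gives the factor $\rho(\kappa)$ (Theorem 1). For $r\ge2$ no single cut guarantees more. If the extreme eigenvalues have high multiplicity, any fixed improvement takes exponentially many cuts (Theorem 6).
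- For every spectrum, the worst-case number of cuts needed to certify the factor $(1+\varepsilon)^2$ lies between $\Pi(12\varepsilon)$ and $\Pi(\varepsilon/6)$. Kelley's cuts attain the upper bound, and the lower bound holds for every placement of the cuts (Theorems 2 and 5). A single-tree variant satisfies a similar upper bound (Theorem 3).
- The plain multi-tree method of [11] has no such guarantee, even for $r=1$ (Theorem 7).
- With Kelley's cuts added and proportional Hessians, the exact worst-case factor after $k$ iterations, $2\le k\le\tau_r+1$, is given by an optimal packing of $k$ points in the unit ball (Theorem 8).
- Disaggregating the cuts replaces the product $\Pi$ by a sum (Theorem 4).

The lower bounds in these theorems use singular Hessians with a common kernel and sufficiently large big-$M$ values. Sect. 4.4 gives a positive definite example for the factor $\rho(1)=4$ and shows that (ii) cannot be dropped. Sect. 5 lists open questions.

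## 2 A geometric form of the strong-duality cuts

### 2.1 General notation

We scale $q_u$ so that $\mu_r=2$, which changes no ratio. By (iii) and simultaneous diagonalization, there is a matrix $L$ with $r$ linearly independent rows such that $G_l=L^\top L$ and $G_u=L^\top\operatorname{diag}(\mu)L$. We write $z=L(y-t)$, denote the Euclidean norm by $\|\cdot\|$, and define

$$
\|z\|_u^2=\sum_{i=1}^r z_i^2/\sigma_i^2\le\|z\|^2,\qquad E=\{z\in\mathbb R^r:\|z\|_u\le1\}.
$$

The normalized upper-level objective is

$$
F(x,y)=q_u(x,y)-q_0=f(x)+\|z\|_u^2,
$$

where $f(x)=q_u(x,t)-q_0\ge0$ on $P$. Its optimal value in Problem (1) is $F^*$.

A point $(x,y,\lambda)$ is *primal-dual feasible* if

$$
(x,y)\in P,\qquad G_ly+d_l=D^\top\lambda,\qquad\lambda\ge0. \tag{2}
$$

Its duality gap is

$$
c(x,y,\lambda)=y^\top G_ly+d_l^\top y-b^\top\lambda+\lambda^\top Cx_I=\lambda^\top(Cx_I+Dy-b).
$$

In [11], the term $\lambda^\top Cx_I$ is linearized exactly by a binary expansion of $x_I$ and big-$M$ bounds on $C^\top\lambda$. We suppress the auxiliary variables. As in [11], the bounds are assumed to be valid, i.e., every bilevel-feasible point has an optimal multiplier that satisfies them.

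### 2.2 Strong-duality cuts as distance constraints

The cut of [11] at a point $\bar y$ arises from $c\le0$ by replacing $y^\top G_ly$ with its tangent at $\bar y$. The linearization error is $(y-\bar y)^\top G_l(y-\bar y)=\|z-\bar z\|^2$, where $\bar z=L(\bar y-t)$. We therefore speak of the cut at $\bar z$. For a finite set $Z\subset\mathbb R^r$ of cut points, the master problem is

$$
\phi(Z)=\min\bigl\{F(x,y): \text{(2), the big-}M\text{ bounds},\ c(x,y,\lambda)\le\|z-\bar z\|^2\ \text{for all }\bar z\in Z\bigr\}. \tag{3}
$$

This is a convex mixed-integer quadratic problem (MIQP), and $0\le\phi(Z)\le F^*$.

The next lemma is a form of a classical gap estimate; compare the hypercircle method [16] and error bounds for monotone complementarity problems [14].

**Lemma 1** *Let $(x,y,\lambda)$ be primal-dual feasible, let $y^*$ be an optimal response to $x$, and let $z^*=L(y^*-t)$. Then $c(x,y,\lambda)\ge\|z-z^*\|^2$.*

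*Proof* From $Dy^*\ge b-Cx_I$ and (2), we obtain

$$
c\ge\lambda^\top D(y-y^*)=(G_ly+d_l)^\top(y-y^*)=\|z-z^*\|^2+\nabla q_l(y^*)^\top(y-y^*).
$$

The last term is nonnegative because $y^*$ is optimal and $y$ is feasible. □

Applied to an optimal primal-dual pair, the lemma shows that all optimal responses to $x$ have the same image $z^*(x)$. The estimate uses the same norm as the cuts, with constant one. Hence every feasible point of (3) satisfies

$$
\|z-z^*(x)\|\le\operatorname{dist}(z,Z). \tag{4}
$$

Thus a master solution is at least as close to the true response as to any cut point.

After a master problem, the method of [11] solves a *subproblem*, namely Problem (1) with $x_I$ fixed, written with the constraint $c\le0$. By (ii), the pair $(x,y^*)$ is bilevel feasible. The subproblem therefore returns a bilevel-feasible point of value at most

$$
V(x)=f(x)+\|z^*(x)\|_u^2 .
$$

**Lemma 2** *Every primal-dual feasible point satisfies $\sqrt{V(x)}\le\sqrt{F(x,y)}+\sqrt{c(x,y,\lambda)}$.*

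*Proof* Lemma 1 gives $\|z^*(x)\|_u\le\|z\|_u+\sqrt c$. Thus $V(x)\le F+2\|z\|_u\sqrt c+c$, and $\|z\|_u\le\sqrt F$ because $f(x)\ge0$. □

## 3 Guarantees for outer-approximation approaches

No constraint qualification is assumed in this section. We write $\Phi$ for the value of the best bilevel-feasible point found so far.

### 3.1 A single cut

The ideal point need not be feasible for either player. Nevertheless, the cut at this point is enough for a constant factor.

**Theorem 1** *Suppose that the master problem contains the cut at the ideal point, i.e., $0\in Z$. Then every optimal master solution satisfies*

$$
\phi(Z)\le F^*\le V(x)\le\rho(\kappa)\,\phi(Z).
$$

*Proof* Write $z^*=z^*(x)$, and let $\|v\|_\circ^2=\sum_i\sigma_i^2v_i^2$ define the norm dual to $\|\cdot\|_u$. By (4), we have $\|z-z^*\|\le\|z\|$, so

$$
\|z^*\|^2\le2z^\top z^*\le2\|z\|_u\|z^*\|_\circ .
$$

Since $\kappa/s+s\le1+\kappa$ for $s\in[1,\kappa]$, we also have Kantorovich's inequality [9],

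$$
2\sqrt\kappa\,\|z^*\|_u\|z^*\|_\circ\le\kappa\|z^*\|_u^2+\|z^*\|_\circ^2\le(1+\kappa)\|z^*\|^2 .
$$

The two estimates yield $\|z^*\|_u^2\le\rho(\kappa)\|z\|_u^2$. Adding $f(x)\ge0$ proves the claim. □

One MIQP and one subproblem thus give a $\rho(\kappa)$-approximation, whatever the follower's linear costs and constraints are. For proportional Hessians the factor is $4$.

### 3.2 The multi-tree approach

Algorithm 1 restates the multi-tree method of [11] in our notation. The labels MT and MT-K are taken from there.

**Algorithm 1** Multi-tree outer approximation.

1. Set $Z=\emptyset$, $\Phi=\infty$, and $p=0$.
2. Solve (3) to obtain $(x^p,y^p,\lambda^p)$, and set $\phi=\phi(Z)$.
3. Solve the subproblem for $x^p_I$ and update $\Phi$. Stop if $\Phi\le\phi$.
4. Add the *response cut* $z^*(x^p)$ to $Z$ (variant MT), or add both $z^*(x^p)$ and the *Kelley cut* $z^p=L(y^p-t)$ (variant MT-K).
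5. Increase $p$ by one and go to Step 2.

We need a standard entropy estimate for ellipsoids; see [6]. A short proof fixes the constant.

**Lemma 3** *A subset of $E$ with pairwise Euclidean distances greater than $\varepsilon$ has at most $\Pi(\varepsilon/6)$ elements.*

*Proof* Let $h=\varepsilon/\sqrt8$ and $J=\{i:\sigma_i>h\}$. For a point of $E$, the coordinates outside $J$ have Euclidean norm at most $h$. If $J=\emptyset$, there is thus at most one point.

Otherwise, the projections to $\mathbb R^J$ have pairwise distances greater than $\sqrt{\varepsilon^2-4h^2}=2h$. The balls of radius $h$ around them are disjoint. They lie in $2E_J$, because the projection $E_J$ of $E$ contains the ball of radius $h$ around the origin. Comparing volumes bounds their number by $\prod_{i\in J}2\sigma_i/h\le\Pi(\varepsilon/6)$. □

**Theorem 2** *Let $\varepsilon>0$, and suppose that every iteration adds the Kelley cut, with or without other cuts. If $\Phi>(1+\varepsilon)^2\phi$ after $k$ iterations, then $E$ contains $k$ points with pairwise distances greater than $\varepsilon$. In particular, $\Phi\le(1+\varepsilon)^2\phi$ holds after at most $\lfloor\Pi(\varepsilon/6)\rfloor+1$ iterations.*

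*Proof* Put $\theta=\sqrt\Phi/(1+\varepsilon)>\sqrt\phi$, and let $c^p$ be the duality gap of iterate $p$. The master values are nondecreasing, so $F(x^p,y^p)<\theta^2$ for $p=0,\dots,k-1$. By Lemma 2,

$$
(1+\varepsilon)\theta=\sqrt\Phi\le\sqrt{V(x^p)}<\theta+\sqrt{c^p}.
$$

Consequently,

$$
z^p/\theta\in E\quad\text{and}\quad c^p>\varepsilon^2\theta^2\qquad\text{for }p=0,\dots,k-1. \tag{5}
$$

For $\ell<p$, the cut at $z^\ell$ gives $\|z^p-z^\ell\|^2\ge c^p$. The points $z^p/\theta$ are therefore as required, and Lemma 3 yields the bound. □

### 3.3 The single-tree approach

The single-tree method [11, Algorithm 2] applies branch-and-bound to the master problem. When a node has an integer-feasible solution and is not pruned, the method solves the subproblem, adds the response cut to all open nodes, and reopens the node. We make three changes:

- The initial incumbent comes from Theorem 1.
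- A node is pruned if its value is at least $\Phi/(1+\varepsilon)^2$.
- The cut at the node solution is added together with each response cut.

**Theorem 3** *For $0<\varepsilon\le1$ and any branching and node selection rules, this method terminates with $\Phi\le(1+\varepsilon)^2F^*$. It solves at most $(2+\log_2\rho(\kappa))\,\Pi(\varepsilon/48)$ subproblems in the tree.*

*Proof* The initial value satisfies $\Phi_0\le\rho(\kappa)F^*$. If $F^*=0$, then $\Phi_0=0$ and every integer-feasible node is pruned. Let $F^*>0$.

We group the subproblem calls into phases. Phase $j\ge0$ consists of the calls that start with $\sqrt\Phi\in(s/2,s]$, where $s=2^{-j}\sqrt{\Phi_0}$. There are at most $1+\frac12\log_2\rho(\kappa)$ nonempty phases.

Fix a phase. Each call belongs to a master-feasible point with $F<\Phi/(1+\varepsilon)^2$, so that $z\in sE$. By Lemma 3, at most $\Pi(\varepsilon/48)$ calls satisfy $\operatorname{dist}(z,Z)>\varepsilon s/8$. For every other call, Lemma 2 and $1/(1+\varepsilon)\le1-\varepsilon/2$ give

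$$
\sqrt{V(x)}\le\frac{\sqrt\Phi}{1+\varepsilon}+\frac{\varepsilon s}8\le\sqrt\Phi-\frac{\varepsilon s}8 .
$$

The phase thus contains at most $1+4/\varepsilon\le\Pi(\varepsilon/48)$ such calls. This proves the bound.

The method terminates because the number of branchings is finite as well. A node containing a bilevel optimum is eventually pruned, which gives $F^*\ge\Phi/(1+\varepsilon)^2$. □

### 3.4 Exploiting the eigenbasis

Disaggregating a separable constraint is a well-known way to strengthen outer approximation [7,13,20]. Here its effect can be expressed through the spectrum.

Write $c=\|z\|^2+g$, where $g$ is affine in the master variables. We introduce variables $\pi_1,\dots,\pi_r$ and replace the cuts by

$$
\sum_{i=1}^r\pi_i+g\le0,\qquad \pi_i\ge2\bar z_iz_i-\bar z_i^2\quad\text{for all }\bar z\in Z,\ i=1,\dots,r.
$$

Eliminating $\pi$ gives

$$
c(x,y,\lambda)\le\sum_{i=1}^r\min_{\bar z\in Z}(z_i-\bar z_i)^2. \tag{6}
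$$

This constraint holds whenever $c=0$, and it implies the cuts in (3). We write MT-K-D for MT-K with this master problem.

**Theorem 4** *MT-K-D reaches $\Phi\le(1+\varepsilon)^2\phi$ after at most $2+(4/\varepsilon)\sum_i\sigma_i$ iterations.*

*Proof* Suppose that $\Phi>(1+\varepsilon)^2\phi$ after $k$ iterations. Then (5) holds as before. For $p\ge1$, put $d_{ip}=\min_{\ell<p}|z_i^p-z_i^\ell|/\theta$. By (5) and (6), we have $\sum_id_{ip}^2>\varepsilon^2$, and hence $\sum_i\min\{d_{ip},\varepsilon\}^2\ge\varepsilon^2$.

All values $z_i^p/\theta$ lie in $[-\sigma_i,\sigma_i]$. Those with $d_{ip}\ge s$, together with $z_i^0/\theta$, are pairwise at least $s$ apart. So at most $2\sigma_i/s$ indices $p\ge1$ satisfy $d_{ip}\ge s$. It follows that

$$
(k-1)\varepsilon^2\le\sum_i\int_0^\varepsilon2s\,\bigl|\{p\ge1:d_{ip}\ge s\}\bigr|\,\mathrm ds\le4\varepsilon\sum_i\sigma_i .
$$

Thus $k\le1+(4/\varepsilon)\sum_i\sigma_i$. □

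## 4 Worst-case study

### 4.1 Construction of the instances

The lower bounds rest on one construction, in which Lemma 1 is tight up to an arbitrarily small term. Its input is:

- a spectrum $\sigma$ and a number $\eta>0$;
- a nonempty set $X\subseteq\{0,1\}^m$ of *decisions*, described by inequalities of degree at most two;
- a polynomial $f$ of degree at most two that is nonnegative on $X$;
- two affine maps $\alpha,\beta:\mathbb R^m\to\mathbb R^r$.

**Lemma 4** *There is an instance of Problem (1) with spectrum $\sigma$ and upper-level objective $f(x)+\|z\|_u^2$ that satisfies (i)–(iii). Apart from the inequalities for $X$, it has $O(m^2+r)$ variables and constraints. For all sufficiently large big-$M$ values and every $x\in X$, the following holds.*

(a) *The follower's feasible values of $z$ form the segment $[\alpha(x),\beta(x)]$, and $z^*(x)=\beta(x)$.*

(b) *The master problem without cuts has a feasible point with $z=\alpha(x)$ and $c=\|\alpha(x)-\beta(x)\|^2+\eta$. We call it the* endpoint *of $x$.*

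(c) *If $\beta(x)\in Z$, every master-feasible point with decision $x$ has $z=\beta(x)$.*

(d) *The subproblem satisfies Abadie's constraint qualification, i.e., Assumption 1 of [11] holds.*

*Proof* The leader's binary vector $\tilde x$ consists of the variables $x_i$ and their products $x_ix_j$, which are enforced by the usual linear inequalities. Every polynomial of degree at most two in $x$ is then affine in $\tilde x$.

The follower has variables $y=(z,\vartheta,\omega)$ and constraints

$$
0\le\vartheta\le1,\qquad0\le\omega_k\le\tilde x_k,\qquad\vartheta+\tilde x_k-1\le\omega_k\le\vartheta .
$$

They force $\omega=\vartheta\tilde x$. Hence the product of $\vartheta$ with a polynomial of degree at most two in $x$ is a fixed linear function of $(\vartheta,\omega)$. With this substitution, we add the linear constraint

$$
z=\beta(x)+\vartheta(\alpha(x)-\beta(x))
$$

and let the follower minimize

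$$
\tfrac12\|z\|^2+\vartheta\bigl(\eta-\beta(x)^\top(\alpha(x)-\beta(x))\bigr).
$$

This problem has the form (1) and satisfies (i)–(iii) with $t=0$.

Fix $x$ and put $\Delta=\|\alpha(x)-\beta(x)\|$. The follower's feasible set is a segment, parameterized affinely by $\vartheta\in[0,1]$. On this segment, the objective equals

$$
\psi(\vartheta)=\tfrac12\|\beta(x)\|^2+\tfrac12\vartheta^2\Delta^2+\eta\vartheta .
$$

Its unique minimizer is $\vartheta=0$, which proves (a).

By linear programming duality, the smallest gap over all multipliers that satisfy (2) for a given feasible $y$ is

$$
\max_{y'\text{ feasible}}\nabla q_l(y)^\top(y-y')=\vartheta\psi'(\vartheta)=\vartheta^2\Delta^2+\eta\vartheta. \tag{7}
$$

Choose a minimizing multiplier for every $x\in X$ and $\vartheta\in\{0,1\}$. Any big-$M$ values that admit these finitely many multipliers are valid and give (b).

The cut at $\beta(x)$ reads $c\le\vartheta^2\Delta^2$. By (7), it forces $\vartheta=0$ and $c=0$ for every primal-dual feasible point with decision $x$. This proves (c).

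Finally, take a direction in the linearized cone at a feasible point of the subproblem. A short step in this direction preserves the linear constraints and satisfies the cut at $\beta(x)$. It therefore has $c=0$ and is feasible. So the direction is tangent, which proves (d). □

If $\min_Xf>0$, the normalization of Sect. 2.1 subtracts this number from all values. This can only increase the ratios below, so we ignore it.

### 4.2 Lower bounds for arbitrary cuts

Let $N(\sigma,\varepsilon)$ be the smallest number such that every instance with spectrum $\sigma$, with any valid big-$M$ values, admits a set $Z$ of at most that many points with $F^*\le(1+\varepsilon)^2\phi(Z)$. The set $Z$ may be chosen with full knowledge of the instance.

**Theorem 5** *For every spectrum and every $\varepsilon>0$,*

$$
\Pi(12\varepsilon)\le N(\sigma,\varepsilon)\le\Pi(\varepsilon/6).
$$

*The lower bound holds for an instance whose number of variables and constraints is polynomial in $r$, $\log\kappa$, and $\log(1+1/\varepsilon)$.*

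*Proof* The upper bound follows from Theorem 2, applied with Kelley cuts only.

For the lower bound, let $e_r$ be the last unit vector and put $E'=\frac23e_r+\frac13E$. Since $\sigma_r=1$, we have $E'\subseteq E$ and $z_r\ge\frac13$ on $E'$. Set $\nu=\min\{1,\varepsilon/\sigma_1\}$. Using binary expansions, let $\alpha(x)$ range over a grid of mesh $\nu/(3\sqrt r)$ that covers $[-\sigma_1,\sigma_1]^r$. We apply Lemma 4 with

$$
X=\{x:\alpha(x)\in E'\},\qquad\beta=\alpha+3\varepsilon e_r,\qquad f=1-\|\alpha\|_u^2,\qquad\eta=\varepsilon^2 .
$$

The instance has the stated size.

We claim that every $z\in E'$ is within $2\varepsilon/3$ of $\alpha(X)$. The point $z'=z+\nu(\frac23e_r-z)$ is within $\nu\sigma_1/3$ of $z$. The ball of radius $\nu/3$ around $z'$ lies in $E'$ and contains a grid point. This proves the claim.

Every endpoint has value $1$ and gap $10\varepsilon^2$. On the other hand,

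$$
V(x)=1+6\varepsilon\alpha_r(x)+9\varepsilon^2>(1+\varepsilon)^2\qquad\text{for all }x\in X.
$$

Hence $F^*\le(1+\varepsilon)^2\phi(Z)$ requires that all endpoints be cut off. Every point of $\alpha(X)$ is then within $\sqrt{10}\,\varepsilon$ of $Z$, so the balls of radius $4\varepsilon$ around $Z$ cover $E'$.

Consequently, $|Z|$ balls of radius $12\varepsilon$ cover $E$. In particular, $|Z|\ge1$. Projecting to the coordinates with $\sigma_i>12\varepsilon$ and comparing volumes gives $|Z|\ge\Pi(12\varepsilon)$. □

Thus, for every spectrum, no rule for placing the cuts improves on the worst-case guarantee of Kelley's rule by more than an absolute factor in $\varepsilon$.

We next show that Theorem 1 marks a sharp threshold. We use Hoeffding's inequality [8]: a sum of independent random variables with ranges of lengths $R_i$ exceeds its mean by $h>0$ with probability at most $\exp(-2h^2/\sum_iR_i^2)$.

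**Theorem 6** *Let $1\le n\le r/2$, $0<\varepsilon\le1$, and $\kappa_i=(\sigma_i/\sigma_{r+1-i})^2$. There is an instance with spectrum $\sigma$, with $O(r^2)$ variables and constraints, and with $F^*>0$, such that*

$$
F^*\ge\frac{\rho(\kappa_n)}{(1+\varepsilon)^2}\,\phi(Z)\qquad\text{whenever }|Z|<\max\{2,e^{\varepsilon n/8}\}.
$$

*Proof* Let $X=\{0,1\}^n$, $f=0$, $\eta=\varepsilon n$, and $s_i=2x_i-1$. For $i\le n$ and $i'=r+1-i$, define

$$
(\beta_i,\beta_{i'})=s_i(1,1),\qquad(\alpha_i,\alpha_{i'})=\frac{(1+\varepsilon)s_i}{1+\kappa_i}(\kappa_i,1).
$$

All other coordinates are zero. The pair $(i,i')$ contributes $(1+\kappa_i)/\sigma_i^2$ to $\|\beta\|_u^2$ and $(1+\varepsilon)^2\kappa_i/((1+\kappa_i)\sigma_i^2)$ to $\|\alpha\|_u^2$. Neither value depends on $x$. Their ratio is $\rho(\kappa_i)/(1+\varepsilon)^2$, which is at least $\rho(\kappa_n)/(1+\varepsilon)^2$ because $\kappa_i\ge\kappa_n\ge1$. It thus suffices to show that some endpoint survives the cuts.

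Since $\|\beta\|^2=2n$ and $\alpha^\top\beta=(1+\varepsilon)n$, the gap of an endpoint is $\|\alpha\|^2-\varepsilon n$. The cut at $\bar z$ removes it only if

$$
2\alpha(x)^\top\bar z>\|\bar z\|^2+\varepsilon n\ge2\sqrt{\varepsilon n}\,\|\bar z\| .
$$

This cannot hold for both $s$ and $-s$, so a cut removes at most half of the endpoints. Moreover, $\alpha(x)^\top\bar z=s^\top v$ for a fixed vector $v$ with $\|v\|\le2\|\bar z\|$. By Hoeffding's inequality, a cut removes at most a fraction $e^{-\varepsilon n/8}$ of the endpoints. □

For $n=1$, this shows that the ideal point is an optimal place for a single cut, for every spectrum with $r\ge2$. If both extreme eigenvalues have multiplicity at least $n$, then $\kappa_n=\kappa$. In this case one cut gives $\rho(\kappa)$, while any fixed smaller factor takes $e^{\Omega(n)}$ cuts.

### 4.3 Evaluation of the multi-tree variants

In [11, Table 2], adding Kelley cuts lowers the mean number of subproblems from 21.43 to 5.85. The difference can be exponential.

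**Theorem 7** *For all $m\ge1$ and $R\ge1$, there is an instance with $r=1$ and $O(m^2)$ variables and constraints that satisfies Assumption 1 of [11] and has the following properties. After $2^m-1$ iterations of MT, we still have $\Phi\ge\frac12(1+R)^2F^*>0$. MT-K terminates with an optimal solution after two iterations.*

*Proof* Let $X=\{0,1\}^m$, $K=2^m-1$, and $\xi=\sum_i2^{i-1}x_i$. We apply Lemma 4 with

$$
f=\xi/K,\qquad\alpha=1,\qquad\beta=1+R(K-\xi),\qquad\eta=1.
$$

The decision $\xi=K$ has $V=2$, and all others have $V\ge(1+R)^2\ge4$. Hence $F^*=2$.

We show by induction that MT selects $\xi=p$ in iteration $p\le K$. By Lemma 4(c), the decisions $\xi<p$ have master value at least $4$. A decision $\xi\ge p$ has master value at least $1+\xi/K$. The endpoint of $\xi=p$ attains $1+p/K$. It is feasible because its gap $R^2(K-p)^2+1$ is at most $R^2(K-p+1)^2$, and all cut points are at distance at least $R(K-p+1)$. This proves the first claim.

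MT-K adds the cut at $z=1$ in its first iteration. By (4), every decision $\xi<K$ then has $z\ge1+R/2$, and thus master value at least $9/4$. The second iteration selects $\xi=K$ and ends with $\phi=\Phi=2$. □

For proportional Hessians, the worst case of MT-K can be determined exactly in the early iterations. We use three quantities.

- $W(r,k)$ is the smallest constant such that $\Phi\le W(r,k)\phi$ holds after $k$ iterations of MT-K, or at earlier termination, on all instances of rank $r$ with $\kappa=1$.
- $\delta(r,k)$ is the largest possible minimum distance among $k$ points in the unit ball of $\mathbb R^r$.
- The kissing number $\tau_r$ is the largest number of unit vectors in $\mathbb R^r$ with pairwise distances at least $1$.

**Theorem 8** *For all $k\ge2$, we have $W(r,k)\le(1+\delta(r,k))^2$. Equality holds for $2\le k\le\tau_r+1$. In particular,*

$$
W(r,k)<4\quad\Longleftrightarrow\quad k\ge\tau_r+2 .
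$$

*Proof* For $\kappa=1$, the set $E$ is the unit ball. The upper bound is therefore Theorem 2 with $\varepsilon=\delta(r,k)$.

We use the following fact. If $\|w\|=1$ and $\|v-w\|\ge1$, then

$$
\|sv-w\|\ge\|v-w\|\qquad\text{for all }s\ge1. \tag{8}
$$

Indeed, the left-hand side is convex in $s$ and equals $1$ at $s=0$.

Now let $0<\|v\|\le\|w\|\le1$ and $\|v-w\|\ge1$. Dividing both vectors by $\|w\|$ and applying (8) shows that radial projection to the unit sphere does not reduce their distance. Since the origin can be added to any kissing configuration, $\delta(r,k)\ge1$ holds if and only if $k\le\tau_r+1$.

It remains to prove the lower bound for such $k$. Put $\delta=\delta(r,k)$ and choose points $v_1,\dots,v_k$ with pairwise distances at least $\delta$. If $\delta>1$, none of them is zero, and we may take them to be unit vectors. If $\delta=1$, we take $v_1=0$ and $k-1$ unit vectors.

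Fix $\gamma\in(0,\delta)$. We apply Lemma 4 with the unit vectors of $\mathbb R^k$ as decisions, on which affine maps can take arbitrary values. Let $f=0$ and $\eta=\delta^2-\gamma^2$. For decision $j$, set

$$
\alpha^j=v_j,\qquad\beta^j=\begin{cases}(1+\gamma)v_j&\text{if }v_j\ne0,\\3e_1&\text{if }v_j=0.\end{cases}
$$

If $v_1=0$, the first iteration selects decision $1$ with $z=0$.

A decision $j$ with $v_j\neq0$ has master value at least $1$, with equality only at $z=v_j$. Its endpoint has gap $\delta^2$. For $i\ne j$, both $\alpha^i$ and $\beta^i$ are at distance at least $\delta$ from $v_j$. For $\beta^i$, this follows from (8) or from $\|3e_1-v_j\|\ge2$. Hence the endpoint of $j$ satisfies the cuts at $\alpha^i$ and $\beta^i$. By Lemma 4(c), every decision already visited has master value greater than $1$.

By induction, each of the first $k$ iterations selects a new decision $j$ with $z=v_j$, however ties are broken. After $k$ iterations, $\phi=1$ and $\Phi=(1+\gamma)^2$. Letting $\gamma\to\delta$ completes the proof. □

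The same lower bound holds for the true error $\Phi/F^*$. To see this, add one decision with $\alpha=\beta$ of norm slightly above $1$, which the first $k$ iterations do not select.

For example, $W(r,2)=9$. For $r+2\le k\le2r$, the best minimum distance of $k$ unit vectors is $\sqrt2$ [17], so $W(r,k)=3+2\sqrt2$. Since $\tau_8=240$ and $\tau_{24}=196560$ [1], the guarantee first falls below $4$ after $242$ iterations in rank $8$ and after $196562$ iterations in rank $24$. The cut at the ideal point gives the factor $4$ in the first iteration.

Finally, the order of the bound in Theorem 4 is exact for small $\varepsilon$.

**Theorem 9** *For every spectrum and $0<\varepsilon\le1/21$, there is an instance on which MT-K-D still has $\Phi>(1+\varepsilon)^2\phi$ after $\sum_i\lfloor\sigma_i/(21\varepsilon)\rfloor$ iterations.*

*Proof* We use one decision for each pair of integers $(i,j)$ with $1\le i\le r$ and $1\le j\le\sigma_i/(21\varepsilon)$. Set $\alpha^{ij}=\frac23e_r+7j\varepsilon e_i\in E'$, and define $\beta$, $f$, and $\eta$ as in the proof of Theorem 5. Then $F^*>(1+\varepsilon)^2$. Every decision has master value at least $1$, with equality only at $z=\alpha^{ij}$, and every endpoint has gap $10\varepsilon^2$.

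The $i$th coordinate of $\alpha^{ij}$ differs by at least $4\varepsilon$ from the $i$th coordinates of the points $\alpha$ and $\beta$ of all other decisions. The endpoint therefore satisfies (6) as long as $Z$ contains only such points. By Lemma 4(c) and induction, each iteration selects a new decision with $z=\alpha^{ij}$ and $\phi=1$, until all decisions have been visited. □

### 4.4 Sensitivity to the assumptions

**Remark 1** The threshold $\rho(1)=4$ also occurs for positive definite Hessians and simple interdiction constraints. Let $0<\varepsilon\le1$ and $q=\lceil4/\varepsilon\rceil$. The leader minimizes $\|y\|^2$ and chooses $x\in\{0,1\}^{nq}$ with exactly one nonzero entry in each of $n$ blocks of length $q$. The follower solves

$$
\min_y\ \tfrac12\|y\|^2-(1+\varepsilon)\mathbf 1^\top y\quad\text{s.t.}\quad0\le y\le x .
$$

The response is $y=x$, so $F^*=n$.

Put $\theta=(1+\varepsilon)/2$. The point $y=\theta x$, with multipliers $1+\varepsilon-y_i$ for the upper bounds, has value $\theta^2n$ and gap $\theta^2n-\theta\varepsilon n$. As in Theorem 6, a cut at $\bar y$ removes it only if $x^\top\bar y>\sqrt{\varepsilon n}\,\|\bar y\|$.

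For a uniformly random decision, the mean of $x^\top\bar y$ is at most $\sqrt{n/q}\,\|\bar y\|\le\frac12\sqrt{\varepsilon n}\,\|\bar y\|$. The squared ranges of the $n$ block contributions sum to at most $2\|\bar y\|^2$. By Hoeffding's inequality, a cut removes at most a fraction $e^{-\varepsilon n/4}$ of these points. For big-$M$ values of at least $2$, fewer than $e^{\varepsilon n/4}$ cuts thus leave $\phi\le(1+\varepsilon)^2F^*/4$.

**Remark 2** With coupling constraints, the number of cuts cannot be bounded in terms of the spectrum. Apply Lemma 4 with $r=1$, binary variables $x_0,\dots,x_m$, and

$$
h=2^{-m-2},\qquad\beta=4h\sum_{i=1}^m2^{i-1}x_i,\qquad\alpha=\beta+h,\qquad f=Rx_0,\qquad\eta=h^2 ,
$$

where $R>0$ is arbitrary. Add the upper-level constraint $\vartheta\ge1-x_0$. The follower always chooses $\vartheta=0$, so bilevel feasibility forces $x_0=1$ and $F^*=R$.

The $2^m$ endpoints with $x_0=0$ satisfy the new constraint. They have value at most $1$, gap $2h^2$, and spacing $4h$, so each cut removes at most one of them. Fewer than $2^m$ cuts therefore leave $\phi\le1$.

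## 5 Conclusion

Under assumptions (i)–(iii), the spectrum of the leader's Hessian relative to the follower's determines the worst-case number of strong-duality cuts, up to an absolute factor in the accuracy. For this class, this gives a worst-case answer to the question on spectra raised in [11]. The analysis suggests starting with the cut at the leader's ideal point, always adding the Kelley cut, and disaggregating the cuts in the generalized eigenbasis.

Our bounds count cuts, master problems, and subproblems. They do not bound running time, since each master problem is an MIQP, and we have not tested these suggestions numerically. We also do not know $W(r,k)$ for $k\ge\tau_r+2$, nor whether the lower bound of Theorem 5 holds for every spectrum when both Hessians must be positive definite.
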